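# A Sharp Annealing Threshold for Saddle Avoidance in Momentum Matrix-Polar Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the smoothing can be removed from the continuous-time model of Muon with momentum before saddle avoidance is lost. Let $b$ be the momentum damping, and let the smoothing parameter be $\epsilon_0e^{-\gamma t}$. If $0\le\gamma<4b/3$, then for every smooth loss, almost no initial pair of weight and momentum converges to a Morse–Bott strict saddle. On coercive Morse losses, almost every trajectory therefore converges to a local minimizer. If $\gamma\ge4b/3$, and also for the exact matrix-polar flow, this conclusion fails. For every $n\ge2$ we give an indefinite Hessian on $2n\times n$ matrices such that every saddle with this Hessian attracts a set of initial pairs of positive measure. The loss can be a separable quartic whose local minimizers are all global. Avoidance follows from a virial estimate and a blow-up argument. Attraction follows from KAM tori that surround the saddle and contract onto it under friction.

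## I. Introduction

The weights of a neural network come in matrices. The Muon optimizer [2] uses this structure by orthogonalizing a momentum matrix before each step. For a loss $f:\mathbb R^{m\times n}\to\mathbb R$, its idealized iteration is
$$M_k=\beta M_{k-1}+\nabla f(W_k),\qquad W_{k+1}=W_k-\eta\operatorname{Polar}(M_k),$$
with $\operatorname{Polar}(M)=M(M^\top M)^{-1/2}$. Liu, Chen, Liu and Xu [1] modeled this iteration by
$$\dot W=-h_\epsilon(M),\qquad \dot M=a\nabla f(W)-bM,\qquad h_\epsilon(M)=M(M^\top M+\epsilon I)^{-1/2},\tag{1}$$
where $a,b>0$. For fixed $\epsilon>0$ and coercive $f$, they proved convergence to the stationary set. They also showed that (1) approximates the ideal flow, given by $\epsilon=0$, on finite intervals on which the momentum has full rank. Among their open directions is how to vary $\epsilon$ so as to balance regularity against spectral normalization. System (1) is a Hamiltonian descent flow in the sense of [3], and a mean-field version appears in [4].

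Convergence to the stationary set leaves open which stationary points are reached. Gradient descent and heavy-ball dynamics avoid strict saddles from almost every initial state [5]–[7]. Saddle evasion by normalized gradient flow is studied in [8]. For spectral methods, Kang et al. [9] proved that bounded trajectories of a smoothed flow without momentum almost surely reach global minimizers in matrix factorization. Long, Gu and Xie [10] analyzed the escape of stochastic Muon from saddles under structural assumptions on signal and noise.

These results do not cover (1) when $\epsilon=\epsilon(t)$ tends to zero. The feedback is nearly linear only for $\|M\|_F\ll\sqrt\epsilon$. A stable-manifold argument thus applies only in a shrinking region, which a trajectory converging to a saddle might never enter. We show that this can happen and find the exact annealing rate at which it begins.

The paper establishes three results.

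- **Slow annealing.** Suppose $0\le-\dot\epsilon/\epsilon\le\bar\gamma<4b/3$. For every matrix size and every smooth loss, the initial pairs $(W_0,M_0)$ that converge to Morse–Bott strict saddles form a null set.
- **Fast annealing.** Suppose $\epsilon=\epsilon_0e^{-\gamma t}$ with $\gamma\ge4b/3$, or $\epsilon\equiv0$. On $\mathbb R^{2n\times n}$, $n\ge2$, certain nondegenerate saddles with $n(n-1)$ negative directions attract a set of positive measure. The trapped momentum eventually has full rank, so no convention for the polar factor at singular matrices is involved.
- **Convergence rate.** For $0<\gamma<4b/3$, a trajectory converging to a nondegenerate minimizer has loss gap $O(e^{-\lambda t})$ for every $\lambda<b-\gamma/4$, whatever the Hessian.

The constant $4/3$ comes from scaling. A unit-speed oscillation of amplitude $r$ about a critical point carries momentum of order $r^2$. Friction contracts symplectic area at rate $b$, which suggests $r^3\sim e^{-bt}$. Smoothing matters when $\sqrt\epsilon$ exceeds $r^2$, that is, when $\epsilon\gg e^{-4bt/3}$.

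Section II gives the energy balance. Sections III and IV treat slow and fast annealing, and Section V concludes. The appendices contain the proofs.

*Notation.* We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Frobenius inner product and norm, and $\mathcal H_W$ for the Hessian of $f$ at $W$. Smooth means $C^\infty$, and all losses are smooth. Measure refers to Lebesgue measure on pairs $(W,M)$.

A critical point $W_*$ is a *strict saddle* if $\mathcal H_{W_*}$ has a negative eigenvalue. It is *Morse–Bott* if the critical set near $W_*$ is a smooth submanifold with tangent space $\ker\mathcal H_{W_*}$ at $W_*$. This includes nondegenerate critical points. A *Morse loss* has only nondegenerate critical points.

## II. Annealed Spectral Feedback Law

For $\epsilon\ge0$, put
$$\Phi_\epsilon(M)=\sum_i\Big(\sqrt{\sigma_i(M)^2+\epsilon}-\sqrt\epsilon\Big).$$
This function is convex and coercive, and it vanishes only at zero. For $\epsilon>0$, its gradient is $h_\epsilon$, and $|h_\epsilon|^2\le\min\{m,n\}$ [1, Lemma 1]. Moreover,
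$$\Phi_{c^2\epsilon}(cM)=c\,\Phi_\epsilon(M),\qquad h_{c^2\epsilon}(cM)=h_\epsilon(M)\qquad(c>0).\tag{2}$$

A *schedule* is a positive $C^1$ function $\epsilon$ on $[0,\infty)$. Its rate is $\gamma(t)=-\dot\epsilon/\epsilon$. Since $\dot W$ is bounded and the equation for $M$ is linear, solutions of (1) exist on all of $[0,\infty)$. The solution map between any two times is a $C^1$ diffeomorphism.

**Assumption 1 (Slow annealing).** There is $\bar\gamma<4b/3$ such that $0\le\gamma(t)\le\bar\gamma$ for all $t$.

Along a solution, write
$$\Phi=\Phi_{\epsilon(t)}(M),\qquad K=\langle M,h_{\epsilon(t)}(M)\rangle,\qquad V=af(W)+\Phi.$$
For constant $\epsilon$, $V$ is the Lyapunov function of [1], up to an additive constant.

**Lemma 1 (Energy balance).** We have $\Phi\le K\le2\Phi$ and
$$\dot V=-bK+\tfrac12\gamma(t)(K-\Phi).\tag{3}$$
Under Assumption 1,
$$\dot V\le-\tfrac b3(K+2\Phi).\tag{4}$$

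See Appendix A for the proof.

## III. Saddle Avoidance Under Slow Annealing

The main estimate says that a trajectory converging to a Morse–Bott point eventually lies deep inside the linear region of the feedback.

**Proposition 1 (Entry into the linear region).** Suppose Assumption 1 holds and $W(t)$ converges to a Morse–Bott critical point. Then $|M(t)|=o\big(\sqrt{\epsilon(t)}\big)$.

See Appendix B.1. This statement holds for every such trajectory, with no exceptional set.

**Theorem 1 (Saddle avoidance).** Suppose Assumption 1 holds and $f:\mathbb R^{m\times n}\to\mathbb R$ is smooth. The set of $(W_0,M_0)$ for which $W(t)$ converges to some Morse–Bott strict saddle has measure zero.

See Appendix B.2. The saddles need not be isolated.

**Corollary 1 (Convergence to local minimizers).** Suppose Assumption 1 holds and $f$ is a coercive Morse loss. Every trajectory converges to a critical point, and almost every trajectory converges to a local minimizer.

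If $\epsilon=\epsilon_0e^{-\gamma t}$ with $0<\gamma<4b/3$, then each trajectory converging to a local minimizer $W_*$ satisfies
$$f(W(t))-f(W_*)=O(e^{-\lambda t})\qquad\text{for every }\lambda<b-\gamma/4.$$

See Appendix B.3.

## IV. Saddle Attraction Under Fast Annealing

### A. The Trapping Theorem

Let $n\ge2$. By pairing consecutive rows, regard $W\in\mathbb R^{2n\times n}$ as an $n\times n$ array of vectors $W_{ij}\in\mathbb R^2\cong\mathbb C$. The feedback always acts on the real $2n\times n$ matrix. Define
$$(HW)_{ij}=k_{ij}W_{ij},\qquad k_{ij}=\begin{cases}1,&i=j,\\7,&i<j,\\-\delta,&i>j.\end{cases}\tag{5}$$
For $\delta>0$, this symmetric operator is invertible and has $n(n-1)$ negative eigenvalues.

**Theorem 2 (Attracting strict saddles).** There is $\delta_0>0$ with the following property. Let $n\ge2$, $0<\delta<\delta_0$ and $a,b>0$. Let $f$ be any smooth loss with a critical point $W_*$ whose Hessian is (5). Assume one of the following:

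1. $\epsilon\equiv0$;
2. $\epsilon$ is a schedule with $\epsilon+|\dot\epsilon|=O(e^{-\gamma t})$ for some $\gamma>4b/3$;
3. $\epsilon=\epsilon_0e^{-4bt/3}$ with $\epsilon_0>0$.

Then a set of initial pairs of positive measure generates global classical solutions of (1) such that, as $t\to\infty$,
$$|W(t)-W_*|=O(e^{-bt/3}),\qquad\sigma_{\min}(M(t))\asymp|M(t)|\asymp e^{-2bt/3}.\tag{6}$$
In case 1, $M(t)$ has full rank for all $t\ge0$, and the set can be chosen inside any neighborhood of $(W_*,0)$.

For fixed $n$ and $\delta$, the same conclusions hold for all real arrays $(k_{ij})$ sufficiently close to the one in (5).

The proof is in Appendix E and uses the two results of the next subsection.

For a concrete example, take
$$f(W)=\tfrac12\langle W,HW\rangle+\tfrac14\sum_w w^4,\tag{7}$$
where the sum runs over the scalar entries of $W$. This is a sum of one-variable single and double wells. It is coercive and Morse, and all its local minimizers are global. Applying Theorem 2 to (7), together with Corollary 1, gives the threshold.

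**Corollary 2 (Sharp threshold).** Fix $n\ge2$, $a,b,\epsilon_0>0$ and $\gamma\ge0$, and let $\epsilon=\epsilon_0e^{-\gamma t}$. The following are equivalent:

- For every coercive Morse loss on $\mathbb R^{2n\times n}$, almost every trajectory of (1) converges to a local minimizer.
- $\gamma<4b/3$.

### B. Self-Similar Hamiltonian Form

Normalize $W_*=0$ and $f(0)=0$. For a constant $r_0>0$, set
$$r=r_0e^{-bt/3},\quad\tau=\frac3{br},\quad W=rX,\quad M=ar^2P,\quad\kappa=\frac{\epsilon}{a^2r^4}.\tag{8}$$
Then $d\tau/dt=1/r$. With primes denoting derivatives in $\tau$, system (1) becomes
$$P'=\frac{\nabla f(rX)}r-\frac{br}3P,\qquad X'=-h_\kappa(P)+\frac{br}3X.$$
These are Hamilton's equations $P'=\partial_X\mathcal E$, $X'=-\partial_P\mathcal E$ for
$$\mathcal E=\operatorname{Tr}(P^\top P+\kappa I)^{1/2}+\frac{f(rX)}{r^2}-\frac{br}3\langle P,X\rangle.\tag{9}$$
In particular, the rescaled flow preserves volume. As $r\to0$ with $\kappa$ fixed, (9) tends to
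$$E_\kappa(P,X)=\operatorname{Tr}(P^\top P+\kappa I)^{1/2}+\tfrac12\langle X,HX\rangle.$$

A *KAM torus* is a smooth invariant Lagrangian torus on which the flow is smoothly conjugate to a translation with Diophantine frequency vector.

**Proposition 2 (Invariant tori).** Let $H$ be as in Theorem 2. For $\kappa=0$, and also for some $\kappa=\kappa_*>0$, the KAM tori of $E_\kappa$ cover positive measure in a bounded open set on whose closure $P$ has full rank.

See Appendix C. The next lemma transfers this property to a system that is only asymptotically autonomous.

**Lemma 2 (Trapping under decaying perturbations).** Let $\mathcal E(z,\mu)$ be a smooth Hamiltonian, for $z$ in an open set $\mathcal O\subset\mathbb R^{2N}$ and $\mu$ near $0\in\mathbb R^q$. Suppose the KAM tori of $\mathcal E(\cdot,0)$ in $\mathcal O$ cover positive measure. Let $\mu(\tau)$ be $C^1$, with
$$|\mu(\tau)|+\tau|\mu'(\tau)|=O(\tau^{-\alpha})\qquad\text{for some }\alpha>0.$$
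For all sufficiently large integers $\tau_0$, a positive-measure set of states at time $\tau_0$ stays in a compact subset of $\mathcal O$ for all $\tau\ge\tau_0$ under the flow of $\mathcal E(\cdot,\mu(\tau))$.

See Appendix D. Solutions asymptotic to an individual torus under decaying perturbations were constructed in [12], [13]. Here the perturbation need not be integrable in time, and positive measure is obtained from volume preservation.

**Remark 1 (Interpretation of the trap).** The tori lie near motions in which column $i$ of the momentum rotates in the $i$th coordinate plane. The polar factor couples blocks $(i,j)$ and $(j,i)$. A constant momentum in the lower block then drives the upper block near a resonance.

In the linear equations (14) below, with unit rotation speeds and $\delta=0$, the forced response is $\xi_1=5\zeta_1$. The lower block of the polar factor then has time average $-\frac12P_{ji}$, opposite to its momentum. Negative curvature therefore becomes a restoring force. This resembles the negative effective mass of bodies with internal resonators [14].

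**Remark 2 (Order of limits).** For the loss (7), take constants $\epsilon_k\downarrow0$. From almost every initial pair trapped by the ideal flow, each smoothed solution $W_{\epsilon_k}$ converges to a global minimizer, by Corollary 1. However, [1, Proposition 2] applies on every finite interval and gives $\lim_{t\to\infty}\lim_{k\to\infty}W_{\epsilon_k}(t)=0$. Thus the two limits do not commute on a set of positive measure, although the ideal momentum never changes rank.

**Remark 3 (Scope).** The results concern the deterministic flow with a prescribed schedule. They apply to initial distributions with a positive density in $(W_0,M_0)$, such as a Gaussian with arbitrarily small momentum variance. They make no assertion about the slice $M_0=0$, finite stepsizes or gradient noise. In Theorem 2 the higher-order terms of the loss are arbitrary, but the Hessian has the block form in (5).

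## V. Conclusion

For exponential schedules on coercive Morse losses, the smoothing in (1) can be removed at any rate below $4b/3$ while keeping almost sure convergence to local minimizers. At that rate and above, and for the exact polar flow, sustained rotation of the momentum can make a strict saddle attract a set of positive measure.

Several questions remain. One is whether the same threshold governs all strict saddles of analytic losses, including those that are not Morse–Bott. Another is whether trapping occurs for square matrices, and for an open set in the full space of Hessians. A third is the corresponding criterion when $\epsilon$ depends on the state.

## References

[1] J. Liu, S. Chen, J. Liu, and C. Xu, "A continuous-time analysis of smoothed matrix-polar spectral gradient flows for Muon-type optimization," arXiv:2608.01911, 2026.

[2] K. Jordan et al., "Muon: An optimizer for hidden layers in neural networks," blog post, 2024.

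[3] C. J. Maddison, D. Paulin, Y. W. Teh, B. O'Donoghue, and A. Doucet, "Hamiltonian descent methods," arXiv:1809.05042, 2018.

[4] A. Mustafi, S. Mukherjee, and B. K. Sriperumbudur, "Move on Muon: A Hamiltonian probability gradient flow perspective of Muon optimizer," arXiv:2605.23871, 2026.

[5] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, "Gradient descent only converges to minimizers," *Proc. COLT*, 2016.

[6] X. Goudou and J. Munier, "The gradient and heavy ball with friction dynamical systems: The quasiconvex case," *Math. Program.*, vol. 116, 2009.

[7] M. O'Neill and S. J. Wright, "Behavior of accelerated gradient methods near critical points of nonconvex functions," *Math. Program.*, vol. 176, 2019.

[8] R. Murray, B. Swenson, and S. Kar, "Revisiting normalized gradient descent: Fast evasion of saddle points," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[9] C. Kang, J. Yun, B. Shin, Y. Cho, and C. Yun, "Uniform spectral growth and convergence of Muon in LoRA-style matrix factorization," arXiv:2602.06385, 2026.

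[10] Y. Long, Y. Gu, and Z. Xie, "Dimension-free saddle-point escape in Muon," arXiv:2605.09331, 2026.

[11] L. H. Eliasson, B. Fayad, and R. Krikorian, "KAM-tori near an analytic elliptic fixed point," *Regul. Chaotic Dyn.*, vol. 18, 2013; arXiv:1401.5748.

[12] M. Canadell and R. de la Llave, "KAM tori and whiskered invariant tori for non-autonomous systems," *Physica D*, vol. 310, 2015.

[13] D. Scarcella, "Asymptotically quasiperiodic solutions for time-dependent Hamiltonians," *Nonlinearity*, vol. 37, 2024.

[14] G. W. Milton and J. R. Willis, "On modifications of Newton's second law and linear continuum elastodynamics," *Proc. R. Soc. A*, vol. 463, 2007.

[15] A. Banyaga and D. E. Hurtubise, "A proof of the Morse–Bott lemma," *Expo. Math.*, vol. 22, 2004.

[16] P. Poláčik, P. Quittner, and P. Souplet, "Singularity and decay estimates in superlinear problems via Liouville-type theorems, I," *Duke Math. J.*, vol. 139, 2007.

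[17] I. Panageas and G. Piliouras, "Gradient descent only converges to minimizers: Non-isolated critical points and invariant regions," *Proc. ITCS*, 2017.

[18] L. D. Landau and E. M. Lifshitz, *Mechanics*, 3rd ed., Pergamon, 1976.

## Appendix A. Proof of the Energy Balance

Summing over the singular values of $M$,
$$K=\sum_i\frac{\sigma_i^2}{\sqrt{\sigma_i^2+\epsilon}},\qquad\Phi=\sum_i\frac{\sigma_i^2}{\sqrt{\sigma_i^2+\epsilon}+\sqrt\epsilon}.$$
Hence $\Phi\le K\le2\Phi$. Differentiating (2) at $c=1$ gives $K+2\epsilon\,\partial_\epsilon\Phi=\Phi$. Along (1), we have $\dot V=-bK+\dot\epsilon\,\partial_\epsilon\Phi$, which is (3). Since $K\ge\Phi$, replacing $\gamma(t)$ by $4b/3$ gives (4). ∎

## Appendix B. Proofs for Slow Annealing

Replacing $f$ by $af$, we assume $a=1$ throughout this appendix.

### B.1 Entry Into the Linear Region

Translate so that $W(t)\to0$ and $f(0)=0$. In this subsection $H=\mathcal H_0$ is the Hessian at the limit, and $\Pi$ is the orthogonal projection onto its range. The momentum equation gives $M\to0$. By (4), $V$ decreases to zero, so $V\ge0$.

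The Morse–Bott lemma [15] gives smooth local coordinates in which $f$ is a quadratic form. After a linear change, it provides a local diffeomorphism $\chi$ with
$$\chi(0)=0,\qquad D\chi(0)=I,\qquad f=\tfrac12\langle\chi,H\chi\rangle.$$
For large $t$, put $x=\Pi\chi(W)$ and $R=|x|^2+|M|$. Then $R\to0$ and
$$\dot x=-\Pi D\chi\,h_\epsilon(M),\qquad\dot M=D\chi^\top Hx-bM.\tag{10}$$

**Step 1: The energy controls the amplitude.** We claim that for every $\vartheta>0$ there is $C$ such that
$$R(t)\le CV(t-1)+\vartheta\sqrt{\epsilon(t)}\qquad\text{for all large }t.\tag{11}$$
This requires an argument because $f$ may be indefinite.

If (11) fails, there are $t_k\to\infty$ with
$$V(t_k-1)=o(R(t_k)),\qquad\sqrt{\epsilon(t_k)}=O(R(t_k)).$$
We use the doubling device of [16]. Choose $\ell_k\to\infty$ with $\ell_k\sup_{t\ge t_k-1}\sqrt{R(t)}\le1/10$. Start at $s=t_k$. Whenever some $s'$ satisfies $|s'-s|\le\ell_k\sqrt{R(s)}$ and $R(s')>4R(s)$, replace $s$ by $s'$.

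The allowed displacement at least doubles at each move and never exceeds $1/10$. The process therefore stops within distance $1/5$ of $t_k$. It yields $s_k$ and $r_k=\sqrt{R(s_k)}\to0$ such that
$$r_k^2\ge R(t_k),\qquad R(t)\le4r_k^2\quad\text{for }|t-s_k|\le\ell_kr_k.$$

For $|\tau|\le\ell_k$, evaluate at $t=s_k+r_k\tau$ and define
$$X_k=\frac x{r_k},\qquad P_k=\frac M{r_k^2},\qquad\kappa_k=\frac\epsilon{r_k^4},\qquad u_k=h_{\kappa_k}(P_k).$$
By (10), the functions $X_k,P_k$ are uniformly bounded and uniformly Lipschitz. The functions $u_k$ and $\kappa_k$ are uniformly bounded, and $|\kappa_k'|\le\bar\gamma r_k\kappa_k$.

Along a subsequence, $(X_k,P_k,\kappa_k)$ converges locally uniformly to $(X,P,\kappa)$, where $\kappa\ge0$ is constant. Also $u_k\rightharpoonup u$ weakly in $L^2_{\rm loc}$. The limits $X,P$ are bounded and Lipschitz on $\mathbb R$, with $X\in\operatorname{range}H$, and
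$$X'=-\Pi u,\qquad P'=HX,\qquad|X(0)|^2+|P(0)|=1.$$
On the rescaled interval, $0\le V\le V(t_k-1)=o(r_k^2)$. Hence
$$\tfrac12\langle X,HX\rangle+\Phi_\kappa(P)=0.$$

The curve $P$ lies in the affine space $P(0)+\operatorname{range}H$. Let $\bar P$ minimize $\Phi_\kappa$ on that space. The convexity inequality for $\Phi_{\kappa_k}$ passes to the weak limit and gives
$$\langle u,P-\bar P\rangle\ge\Phi_\kappa(P)-\Phi_\kappa(\bar P)\ge0\qquad\text{a.e.}$$
Since $P-\bar P\in\operatorname{range}H$, the bounded function $q=\langle X,P-\bar P\rangle$ satisfies
$$q'=\langle X,HX\rangle-\langle u,P-\bar P\rangle\le-2\Phi_\kappa(P).$$

Thus $\Phi_\kappa(P)$ is integrable on $\mathbb R$. Because $P$ is Lipschitz, $P\to0$ as $\tau\to\pm\infty$. The affine space therefore contains zero, so $\bar P=0$ and $q\to0$ at both ends. Integrating the last inequality now gives $P\equiv0$. Then $HX=0$, and so $X\equiv0$. This contradicts the normalization at $\tau=0$ and proves (11).

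**Step 2: A virial estimate.** Let $Y=(D\chi)^{-1}\chi$. This vector field satisfies $Y(0)=0$, $DY(0)=I$ and $\langle Y,\nabla f\rangle=2f$. For $Q=\langle Y(W),M\rangle$, we have $Q=o(R)$ and
$$\dot Q=2f-\langle DY\,h_\epsilon(M),M\rangle-bQ=2V-(K+2\Phi)+o(R).$$
Together with (4), this gives
$$\frac d{dt}\Big(V-\frac b3Q\Big)\le-\frac{2b}3\Big(V-\frac b3Q\Big)+o(R).$$
Integrate over $[j,j+1]$ and use (11) with $\vartheta=1$:
$$V(j+1)\le e^{-2b/3}V(j)+o\Big(V(j-1)+\sqrt{\epsilon(j)}\Big).$$
For $v_j=V(j)/\sqrt{\epsilon(j)}$, Assumption 1 yields
$$v_{j+1}\le e^{\bar\gamma/2-2b/3}v_j+o(v_{j-1}+1).$$
The first coefficient is less than one, so $v_j\to0$. Hence $V(t-1)=o(\sqrt{\epsilon(t)})$. Since $\vartheta$ in (11) is arbitrary, $R=o(\sqrt\epsilon)$. ∎

### B.2 Saddle Avoidance

We first recall a standard cone estimate. Suppose a matrix $A$ has an eigenvalue with positive real part. Split $z=z_u+z_c$ along its unstable and center-stable subspaces. In a suitable inner product these subspaces are orthogonal and, for some $\lambda>0$,
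$$\langle Az_u,z_u\rangle\ge2\lambda|z_u|^2,\qquad\langle Az_c,z_c\rangle\le\lambda|z_c|^2.$$
If $z'=(A+B(\tau))z$ with $\|B\|\le\lambda/4$, then the cone $|z_u|>|z_c|$ is forward invariant, and solutions in it grow exponentially. Every solution bounded in forward time therefore satisfies
$$|z_u|\le|z_c|.\tag{12}$$

Fix a strict saddle $W_*$, a small open ball $U$ around it, a small $\vartheta>0$ and a large integer $j$. Consider solutions such that
$$W(t)\in U,\qquad|M(t)|\le\vartheta\sqrt{\epsilon(t)}\qquad(t\ge j).\tag{13}$$
In this convex region, $\sqrt\epsilon\,Dh_\epsilon(M)=Dh_1(M/\sqrt\epsilon)$ is close to the identity, and $\mathcal H_W$ is close to $\mathcal H_{W_*}$. Let $(\Delta W,\Delta M)$ be the difference of two such solutions.

If $\epsilon\to0$, use $z=(\Delta W,\epsilon^{-1/4}\Delta M)$ and $d\tau=\epsilon^{-1/4}dt$. The friction coefficient becomes $(b-\gamma/4)\epsilon^{1/4}$, which tends to zero. If $\epsilon\to\epsilon_\infty>0$, use $z=(\Delta W,\Delta M)$ and $\tau=t$. The mean value formula gives $z'=(A+B)z$, where respectively
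$$A=\begin{pmatrix}0&-I\\\mathcal H_{W_*}&0\end{pmatrix},\qquad A=\begin{pmatrix}0&-\epsilon_\infty^{-1/2}I\\\mathcal H_{W_*}&-bI\end{pmatrix}.$$
Both matrices have a positive eigenvalue. Choose $U$ and $\vartheta$ so that $\|B\|\le\lambda/4$ for all large $j$.

In both cases $z$ is bounded, so (12) holds. The states at time $j$ of the solutions satisfying (13) thus lie in a Lipschitz graph of positive codimension. They form a null set, and so do the corresponding initial states.

As in [17], cover all strict saddles by countably many of the balls $U$. By Proposition 1, a trajectory converging to a Morse–Bott strict saddle satisfies (13) for one of these balls and all large $j$. A countable union of null sets is null. ∎

### B.3 Convergence to Local Minimizers

By (4) and coercivity, $W$ is bounded. Hence $M$ and $\dot M$ are bounded. Since $\Phi_{\epsilon(t)}\ge\Phi_{\epsilon(0)}$, inequality (4) shows that $\Phi_{\epsilon(0)}(M)$ is integrable. Thus $M\to0$.

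The derivative $\dot M$ is uniformly continuous, so Barbalat's lemma gives $\dot M\to0$, and then $\nabla f(W)\to0$. The limit set of $W$ is connected and consists of isolated critical points. It is therefore a single point. By Theorem 1, this point is a local minimizer for almost every initial pair.

For the rate, translate the minimizer and its loss value to zero, and put $Q=\langle W,M\rangle$. Nondegeneracy gives $|W|^2=O(V)$. Proposition 1 gives $K=(2+o(1))\Phi$ and $|M|^2=O(\sqrt\epsilon\,V)$. In particular, $Q=o(V)$. Equations (3) and (1) now yield
$$\dot V=-(2b-\gamma/2)\Phi+o(V),\qquad\dot Q=2V-4\Phi+o(V).$$
Consequently, $\widetilde V=V-(b/2-\gamma/8)Q=(1+o(1))V$ satisfies
$$\frac d{dt}\widetilde V=-(b-\gamma/4+o(1))\widetilde V.$$
The rate follows because $0\le f\le V$ for large $t$. ∎

## Appendix C. Proof of Proposition 2

We use the following theorem of Eliasson, Fayad and Krikorian.

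**KAM theorem [11].** *Let a real-analytic Hamiltonian near $0\in\mathbb R^{2N}$ have the form*
$$\sum_{j=1}^N\tfrac12\Omega_j(q_j^2+p_j^2)+O(|(q,p)|^3),$$
*where the real numbers $\Omega_j$ are rationally independent. Let $\mathcal B$ be its Birkhoff normal form, a formal series in the $N$ actions. Suppose no nonzero $c\in\mathbb R^N$ satisfies $c\cdot\nabla\mathcal B\equiv0$. Then the real-analytic KAM tori in any neighborhood of the origin cover a set of positive measure.*

We verify these hypotheses after using the rotational symmetry of $E_\kappa$. Until the end of C.3, $\kappa=0$ and $H$ is exactly (5).

### C.1 Circular Motions and Their Frequencies

The Hamiltonian is invariant under independent rotations of the $n$ row planes. Write
$$P_{ii}=\rho_ie^{\mathrm i\theta_i},\qquad P_{ij}=e^{\mathrm i\theta_i}p_{ij},\qquad X_{ij}=e^{\mathrm i\theta_i}x_{ij}\quad(j\ne i).$$
The momenta conjugate to $\rho_i$, $p_{ij}$ and $\theta_i$ are, respectively, the radial component $\pi_i$ of $X_{ii}$, the vector $x_{ij}$, and $L_i=\sum_jP_{ij}\wedge X_{ij}$. Here $\wedge$ is the planar determinant, and
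$$|X_{ii}|^2=\pi_i^2+\rho_i^{-2}\Big(L_i-\sum_{j\ne i}p_{ij}\wedge x_{ij}\Big)^2.$$
Thus $E_0=E_0(L,w)$, with $w=(\rho,\pi,p,x)$, and $L$ is conserved.

There are no terms linear in $(p,x)$. On the invariant set $p=x=0$,
$$E_0=\sum_i\Big(\frac{\pi_i^2}2+\frac{L_i^2}{2\rho_i^2}+\rho_i\Big).$$
For $L_i>0$, the reduced system has the equilibrium $\rho_i=L_i^{2/3}$, $\pi=p=x=0$. There $P$ has singular values $\rho_i$. The angular frequencies are $\omega_i=\rho_i^{-1/2}$, and the radial frequencies are $\sqrt3\,\omega_i$.

To find the other frequencies, write $P=U\Sigma$ at this equilibrium, with $\Sigma=\operatorname{diag}(\rho_i)$. Differentiating the polar decomposition in a direction $Z$ shows that $T=D\operatorname{Polar}(P)[Z]$ satisfies
$$(U^\top T)_{ij}=\frac{(U^\top Z-Z^\top U)_{ij}}{\rho_i+\rho_j},\qquad(I-UU^\top)T=(I-UU^\top)Z\Sigma^{-1}.$$
The off-diagonal linearization of $P''=-H\operatorname{Polar}(P)$ therefore splits into pairs $i<j$. For one pair, put
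$$p_{ij}=\xi=\xi_1+\mathrm i\xi_2,\qquad p_{ji}=\zeta=\zeta_1+\mathrm i\zeta_2,$$
$$u=\rho_i^{-1},\qquad v=\rho_j^{-1},\qquad s=\frac{uv}{u+v}.$$
Its equations are
$$\begin{aligned}(\partial_\tau+\mathrm i\sqrt u)^2\xi&=-7\,[s(\xi_1-\zeta_1)+\mathrm iv\xi_2],\\(\partial_\tau+\mathrm i\sqrt v)^2\zeta&=\delta\,[s(\zeta_1-\xi_1)+\mathrm iu\zeta_2].\end{aligned}\tag{14}$$

Insert the time dependence $e^{\mathrm i\nu\tau}$ into the four real equations and set $z=\nu^2$. The determinant is the monic quartic
$$\Delta(z)=A_1A_2+7\delta s^2B_1B_2,$$
where
$$\begin{aligned}B_1&=z+u-7v,&A_1&=(z+u-7s)B_1-4uz,\\B_2&=z+v+\delta u,&A_2&=(z+v+\delta s)B_2-4vz.\end{aligned}$$

At $u=v=1$,
$$\Delta(1)=-7\delta(1+\delta),\qquad\Delta(z)\big|_{\delta=0}=\big(z^2-\tfrac{25}2z+15\big)(z-1)^2.$$
For small $\delta>0$, the signs of $\Delta$ at $0,1,6/5,6,+\infty$ are $+,-,+,-,+$. Hence, for $(u,v)$ near $(1,1)$, there are four simple positive roots $\nu_1^2,\dots,\nu_4^2$. The functions $\nu_l(u,v)$ are analytic and homogeneous of degree $1/2$.

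### C.2 Linear Independence of the Frequencies

**Lemma 3.** For all sufficiently small $\delta>0$, the functions $\sqrt u,\sqrt v,\nu_1,\dots,\nu_4$ are linearly independent over $\mathbb R$.

*Proof.* Set $v=1$ and allow $u$ to be complex. Define the polynomials
$$C_1=A_1+7sB_1=(z+u)B_1-4uz,$$
$$C_2=A_2-\delta sB_2=(z-1)^2+\delta u(z+1).$$
Then
$$\Delta=C_1C_2+s(\delta B_2C_1-7B_1C_2),\tag{15}$$
and
$$\frac\Delta{A_1}=(z-1)^2+\delta\Big(u(z+1)+\frac{sB_2C_1}{A_1}\Big).$$
Near $u=1$, and also at $u=7$, the two roots close to $1$ are therefore
$$z_\pm=1\pm\sqrt{\delta g(u)}+O(\delta),\qquad g(u)=-2u-\frac{2u(u^2-9u-6)}{u^3-15u^2+27u-6}.\tag{16}$$
Here $g(1)=2$ and $g(7)=-14-280/209$. The denominator vanishes somewhere in $(0,1)$ and the numerator does not. Thus $g$ is not a polynomial.

*Step 1: $A_1$ is irreducible over $\mathbb C(u)$.* The polynomial $(u+1)A_1$ has leading coefficient $u+1$ in $z$. If it were reducible, Gauss's lemma would give a root that is a polynomial in $u$. Letting $u\to\infty$ shows that this root is $z=u+c$. At $u=0$ we get $c\in\{0,7\}$. At $u=-1$, however, $(u+1)A_1=7(z-8)$, which forces $c=9$. This is a contradiction. The last formula also shows that $A_1$ has a pole at $u=-1$.

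*Step 2: $\Delta$ is irreducible over $\mathbb C(u)$ for small $\delta>0$.* Suppose it is reducible along a sequence $\delta\downarrow0$. By (15), $(u+1)\Delta$ is a polynomial with leading coefficient $u+1$ in $z$. Gauss's lemma gives a proper factor $q_\delta\in\mathbb C[u][z]$ that is monic in $z$.

All roots of $\Delta$ are $O(|u|)$ for $|u|\ge2$, uniformly in $\delta\le1$. By Cauchy's estimates, the $q_\delta$ have bounded degrees and bounded coefficients. A subsequence converges to a monic $q_0\in\mathbb C[u][z]$ of positive degree that divides $A_1(z-1)^2$.

Monic factors of $q_0$ have polynomial coefficients, so $A_1$ does not divide $q_0$. By Step 1, $q_0$ is $z-1$ or $(z-1)^2$. In the first case, $(z_\pm-1)^2/\delta$ is a polynomial of bounded degree for one choice of sign. In the second case, $(z_+-z_-)^2/(4\delta)$ is such a polynomial. By (16), these polynomials converge to $g$ near $u=1$. This is impossible, since $g$ is not a polynomial.

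*Step 3: Analytic continuation.* At $u=7$, we have $A_1=z(z-217/8)$. Together with (16), this shows that $\Delta$ has four distinct roots there when $\delta>0$ is small. Moreover,
$$\Delta(0)=s(u-7)(1+\delta u)\big((1+\delta)u-6\big)$$
has a simple zero at $u=7$. Exactly one root therefore vanishes there, and it vanishes to first order.

Suppose $\sum_ld_l\nu_l=c\sqrt u+c'$ near $u=1$, and fix $l$. By irreducibility, there is a path along which $\nu_l^2$ continues analytically to the root that vanishes at $7$. The linear relation persists along this path. A small loop around $7$ then changes the sign of $\nu_l$ and fixes the other functions. Subtracting the two relations gives $d_l=0$. Since $l$ was arbitrary, $c=c'=0$ as well. ∎

Lemma 3 implies that the $\omega_i$ and the frequencies of *all* pairs are linearly independent as functions of $L$. Indeed, put $u_i=\omega_i^2$ and consider a linear relation among them. Let $F(u_i,u_j)$ be the contribution of the pair $(i,j)$. Differentiating the relation gives $\partial_{u_i}\partial_{u_j}F=0$. By homogeneity, $F=c\sqrt{u_i}+c'\sqrt{u_j}$, so its four coefficients vanish by Lemma 3. The coefficients of the $\omega_i$ then vanish too.

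Let $\Omega(L)$ list all $2n^2$ angular, radial and pair frequencies, with the signs given by the symplectic normal form. Since $\sqrt3$ is irrational, no nonzero integer combination of its components vanishes identically. By analyticity, $\Omega(L)$ is rationally independent for almost every $L$ near $(1,\dots,1)$. Fix such a point $L^0$.

### C.3 Nondegeneracy of the Normal Form

Introduce canonical variables $Z_i\in\mathbb R^2$, put $I_i=|Z_i|^2/2$, and define
$$\widetilde E(Z,w)=E_0(L^0+I,w).$$
This Hamiltonian is analytic near an elliptic fixed point with frequency vector $\Omega(L^0)$. Where all $Z_i\ne0$, symplectic polar coordinates identify it with the original system on $\{L_i>L_i^0\text{ for all }i\}$. The $I_i$ are conserved, and the sets $\{Z_i=0\}$ are null. It therefore suffices to apply the KAM theorem to $\widetilde E$.

Write its normal form as $\mathcal B(I,J,\widehat J)$, with radial actions $J$ and pair actions $\widehat J$. It can be computed by normalizing in $w$ with $L$ as a parameter. Indeed, a generating Hamiltonian depending on $(I,w)$ preserves $I$ and is analytic in $Z$. Hence $\nabla\mathcal B(I,0,0)$ is the Taylor series of $\Omega(L^0+I)$. By C.2, any constant-coefficient directional derivative that annihilates $\mathcal B$ has the form
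$$\sum_ic_i\big(\partial_{J_i}-\sqrt3\,\partial_{I_i}\big).\tag{17}$$

The absence of terms linear in $(p,x)$ is preserved by the normalization. Thus $\mathcal B(I,J,0)$ is the sum of the normal forms of the radial problems in C.1. For $L_i=1$ and $\rho_i=1+y$, the radial potential is
$$\tfrac32+\tfrac32y^2-2y^3+\tfrac52y^4+O(y^5).$$
For a potential $\frac12\omega^2y^2+a_3y^3+a_4y^4+\cdots$, the classical frequency-shift formula [18, §28] gives the energy
$$\omega J+\Big(\frac{3a_4}{2\omega^2}-\frac{15a_3^2}{4\omega^4}\Big)J^2+O(J^3).$$
Here the quadratic coefficient is $5/4-5/3=-5/12$. Restoring $L_i=L_i^0+I_i$ by scaling gives
$$\mathcal B(I,J,0)=\sum_i\Big(\tfrac32L_i^{2/3}+\sqrt3L_i^{-1/3}J_i-\tfrac5{12}L_i^{-4/3}J_i^2+O(J_i^3)\Big).$$
Applying (17) yields $\frac16\sum_ic_iL_i^{-4/3}J_i+O(|J|^2)$, which vanishes only if all $c_i=0$. The KAM theorem now proves the assertion for $\kappa=0$.

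It remains to perturb the parameters. Nondegeneracy means that finitely many Taylor coefficients of $\nabla\mathcal B$ span $\mathbb R^{2n^2}$. These coefficients are defined and continuous near the chosen values of $(L,k_{ij},\kappa)$, because only finitely many resonances must be excluded. Nondegeneracy therefore holds at every nearby parameter value with rationally independent frequencies.

First perturb $(k_{ij})$ with $\kappa=0$. Each radial frequency is still $\sqrt3$ times its angular frequency, by scaling. The linear independence in C.2 persists, since it is witnessed by a nonzero determinant of finitely many function values. Thus the frequencies are again rationally independent for almost every $L$ near $L^0$.

Finally, fix such an array and such an $L$, and vary $(L,\kappa)$. The reduced equilibrium and its simple imaginary eigenvalues continue analytically. Every nonzero integer combination of the frequencies is nonzero at the base point. Hence almost every nearby $(L,\kappa)$ has rationally independent frequencies. Choose one with $\kappa=\kappa_*>0$ and apply the KAM theorem.

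In every case the tori can be taken close to the circular motions, where $P$ has full rank. ∎

## Appendix D. Proof of Lemma 2

**Step 1: Approximate actions.** Fix a KAM torus $\mathcal T$ with frequency $\omega$. By Weinstein's Lagrangian neighborhood theorem, there are symplectic coordinates $(\theta,I)$ near $\mathcal T=\{I=0\}$ in which
$$\mathcal E(\theta,I,0)=c+\omega\cdot I+O(|I|^2).$$
Choose an integer $\ell$ with $(\ell-1)\alpha>1$, and expand $\mathcal E$ in powers of $(I,\mu)$. Since $\omega$ is Diophantine, the equation $\omega\cdot\partial_\theta S=F$ has a smooth solution for every smooth $F$ of mean zero.

A shift $I\mapsto I+\partial_\theta(\mu\cdot S(\theta))$ removes the dependence on $\theta$ in degree one. For each degree $j=2,\dots,\ell-1$, use the time-one map of a Hamiltonian $S_j$ homogeneous of degree $j$ in $(I,\mu)$. Up to sign, this changes the degree-$j$ term by $\omega\cdot\partial_\theta S_j$. It leaves lower degrees unchanged, because a Poisson bracket of terms of degrees $j$ and $j'$ has degree $j+j'-1$.

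We obtain symplectic coordinates $(\varphi,J)$, smooth in $\mu$, such that
$$\partial_\varphi\mathcal E=O\big((|J|+|\mu|)^\ell\big).$$
At $\mu=0$, the torus is $\{J=0\}$. Along the nonautonomous flow, the motion of the coordinates contributes $O(|\mu'|)$ to $J'$. Thus, for small $J$ and large $\tau$,
$$|J'|\le C\big(|J|^\ell+\tau^{-1-\alpha}\big).$$

**Step 2: Backward confinement.** Consider a solution that lies on $\mathcal T$ at time $T$. Enlarging $C$ if necessary, we have $|J(T)|\le CT^{-\alpha}$. Set $A=C(1+1/\alpha)+1$. If $|J(s)|\le As^{-\alpha}$ on $[\tau,T]$, then
$$|J(\tau)|\le(A-1)\tau^{-\alpha}+\frac{CA^\ell}{\ell\alpha-1}\tau^{1-\ell\alpha}<A\tau^{-\alpha},$$
provided $\tau\ge\tau_{\mathcal T}$. The constant $\tau_{\mathcal T}$ does not depend on $T$. By continuation, the solution stays in a fixed compact neighborhood of $\mathcal T$ throughout $[\tau_{\mathcal T},T]$.

**Step 3: Positive measure.** Exhaust $\mathcal O$ by increasing compact sets $\mathcal O_j$ whose interiors cover it. For large $j$, let $F_j$ consist of the points $z$ with this property: for every $T\ge j$, the solution equal to $z$ at time $T$ exists and stays in $\mathcal O_j$ on $[j,T]$.

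The sets $F_j$ are closed and increasing. By Step 2, their union contains every KAM torus. Hence $F_j$ has positive measure for all large $j$.

Fix such a $j$. Let $G_T$ be the set of states at time $j$ whose solutions stay in $\mathcal O_j$ on $[j,T]$. These sets are compact and decrease with $T$. Each contains the image of $F_j$ under the flow from time $T$ to time $j$. By Liouville's theorem, $\operatorname{vol}(G_T)\ge\operatorname{vol}(F_j)$. Therefore
$$\operatorname{vol}\Big(\bigcap_{T\ge j}G_T\Big)\ge\operatorname{vol}(F_j)>0.\qquad∎$$

## Appendix E. Proof of Theorem 2

Use the variables (8). Taylor's formula gives
$$\frac{f(rX)}{r^2}=\int_0^1(1-s)\langle X,\mathcal H_{srX}X\rangle\,ds.$$
Thus (9) is smooth at $r=0$, where it equals $E_\kappa$. It is also smooth in $\kappa$ near zero when $P$ ranges over a compact set of full-rank matrices.

In cases 1 and 2, take $r_0=1$ and $\mu=(r,\kappa)$. We have $r=3/(b\tau)$, and either $\kappa=0$ or
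$$|\kappa|+\tau|\kappa'|=O\big(\tau^{-(3\gamma/b-4)}\big),\qquad3\gamma/b-4>0.$$
In case 3, $\kappa=\epsilon_0/(a^2r_0^4)$ is constant. Choose $r_0$ so that $\kappa=\kappa_*$, and take $\mu=r$.

In each case, Proposition 2 and Lemma 2 apply. At an arbitrarily large time $t_0$, they give a set of states of positive measure from which $(P,X)$ stays forever in a compact set on which $P$ has full rank. Undoing (8) gives (6).

In cases 2 and 3, pull this set back to time zero by the solution diffeomorphism. In case 1, the flow is autonomous, so $t_0$ can serve as the initial time. The momentum then has full rank throughout, and taking $t_0$ large places the initial states in any prescribed neighborhood of $(W_*,0)$. ∎
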